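# The Efficiency Bound for Heritability and Genetic Covariance Estimation from Summary Statistics of Disjoint GWAS Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much information about heritability and genetic covariance the best possible summary statistics contain. The model has a fixed number of disjoint cohorts, normal effects and errors, and sample sizes proportional to the number $p$ of SNPs. Genotypes are bounded and discrete, with a bounded range of dependence and a known correlation matrix. In each of a fixed number $T$ of rounds, the cohorts may publish arbitrary functions of their data and of earlier releases, provided that they disclose $o(p^2)$ bits about the genotypes in total. We give a variational formula for the resulting efficiency bound, and approach it arbitrarily closely with $O(p\log^2p)$ bits. For two cohorts and a well-conditioned correlation matrix, the bound equals that of the pooled data if and only if the genetic covariance is zero. Otherwise, information is lost for every $T$, and the loss lies between two geometric sequences. For independent SNPs and suitable sample sizes, the relative efficiency for heritability can be arbitrarily close to zero.

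*Key words and phrases:* asymptotic efficiency, Fisher information, genetic covariance, heritability, meta-analysis, random matrix theory, round elimination

## 1. Introduction

When the individual records of several genome-wide association studies (GWAS) can be pooled, heritability and genetic covariance are usually estimated by restricted maximum likelihood (REML) in a linear mixed model (see Jiang et al. (2016)). Pooling is often prohibited. Each cohort then publishes one z-score per single-nucleotide polymorphism (SNP), and the scores are analyzed by linkage disequilibrium (LD) score regression (LDSC; Bulik-Sullivan et al. (2015a,b)). Jiang et al. (2023) proved that LDSC is consistent and asymptotically normal when the sample sizes are proportional to the number of SNPs. Xue and Zhao (2023) and Azriel, Davenport and Schwartzman (2025) developed this theory further. Zhou (2017) and Ning, Pawitan and Shen (2020) proposed more precise estimators.

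These works study particular summaries. They leave open whether the precision lost relative to pooling could be recovered by publishing something else. In fixed dimension it can (Lin and Zeng (2010)). In mixed models, nothing is lost if the full $p\times p$ in-sample cross-product matrices are released (Luo et al. (2022); Li, Mazumder and Lin (2023)). In the regime of Jiang et al. (2023), however, such a matrix is as large as the data.

We answer the question in the genotype model of Jiang et al. (2023), for disjoint cohorts with normal effects. We optimize over all releases that disclose a vanishing amount of information per genotype, and we allow any fixed number of rounds of exchange. Theorems 1 and 2 identify the efficiency bound, including its constant. Theorem 3 shows that, for two genetically correlated cohorts and well-conditioned LD, no fixed number of rounds is as good as pooling. Theorems 4 and 5 quantify the loss for independent SNPs.

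The closest lower bounds come from distributed computation. Arjevani and Shamir (2015) proved that order $p^2$ bits can be necessary for quadratic optimization in one round. Their bounds for several rounds restrict the form of the messages. Dobriban and Sheng (2020) found the limiting risk of weighted one-round ridge estimators in a random-effects model. Barnes, Han and Özgür (2020) bounded the Fisher information of quantized independent samples, and Hadar et al. (2019) found the communication cost of estimating a correlation from paired samples. To our knowledge, no sharp bound over arbitrary summaries was known for variance components in the proportional regime, even for one round.

The main difficulty is the precision required. The score has size $\sqrt p$, but it is built from inner products of vectors of norm $\sqrt p$. Arguments of pointer-chasing type (Nisan and Wigderson (1993)) control such vectors up to $o(\sqrt p)$, and hence the score only up to $o(p)$. Proposition 1 reaches $o(\sqrt p)$ by replacing the last round of an arbitrary protocol with very noisy, nonadaptive observations.

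### 1.1 Estimation from arbitrary summary statistics

Cohort $k=1,\dots,K$ holds an $n_k\times p$ matrix $X_k$ of standardized genotypes and the phenotypes
$$y_k=X_k\beta_k+\epsilon_k .$$
We assume the following throughout, as $p\to\infty$.

**(A1)** The rows of $X=(X_1',\dots,X_K')'$ are independent copies of a vector $x$ with mean zero, unit variances and known LD matrix $R=\mathrm E xx'$. Each coordinate takes at most three values and is bounded by a constant. The coordinates are $C$-dependent for a fixed $C$: subvectors whose index sets are at mutual distances greater than $C$ are independent.

**(A2)** $K$ is fixed, $n_k/p\to\tau_k\in(0,\infty)$, and the spectral distribution of $R$ converges.

**(A3)** The vectors $(\beta_{1j},\dots,\beta_{Kj})$, $j\le p$, are independent $N(0,\Gamma/p)$, and $\epsilon_k\sim N(0,\sigma_k^2I)$. The genotypes, the effects and the $K$ error vectors are independent. Moreover, $(\Gamma,\sigma_1^2,\dots,\sigma_K^2)$ is a one-to-one affine function of $\theta$ in an open set $\Theta\subset\mathbb R^d$, on which $\Gamma\succeq0$ and $\sigma_k^2>0$.

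Two cases with $K=2$ are of particular interest.

- In the *heritability model*, both cohorts measure the same trait. Here $\theta=h^2\in(0,1)$, all entries of $\Gamma$ equal $h^2$, and $\sigma_k^2=1-h^2$.
- In the *genetic covariance model*, $\theta=(h_1^2,h_2^2,\rho_g)$, $\Gamma_{kk}=h_k^2$, $\Gamma_{12}=\rho_g$, and $\sigma_k^2=1-h_k^2$. This is the model of Jiang et al. (2023) with all SNPs causal and no sample overlap.

**Definition 1.** A *$T$-round protocol* starts from a public random seed $\Pi_0$ and private seeds $\xi_k$. The seeds are independent of each other and of the model variables, and their laws do not depend on $\theta$. In round $t$, each cohort posts a measurable function $M_{kt}$ of $(X_k,y_k,\xi_k,\Pi_{t-1})$, and $\Pi_t=(\Pi_{t-1},M_{1t},\dots,M_{Kt})$. The analyst sees only the transcript $\Pi_T$. The *disclosure* is the mutual information $\mathrm{MI}(X;\Pi_T)$. A sequence of protocols is a *summary protocol* if its disclosure is $o(p^2)$, uniformly on compact subsets of $\Theta$.

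Ordinary summary statistics have $T=1$. Every protocol that posts $o(p^2)$ bits is a summary protocol. This covers z-scores, mixed-model statistics, polygenic weights and $o(p/\log p)$ principal components, all rounded to $O(\log p)$ digits. An external reference panel of any size may be included in $\Pi_0$. The order $p^2$ cannot be relaxed, since posting all the data has disclosure $O(p^2)$.

### 1.2 Numerical illustrations

Consider the genetic covariance model with independent SNPs, $h_k^2=h^2$ and $\tau_k=\tau$. Table 1 evaluates limiting formulas and involves no simulation. At $\rho_g=0$, equation (2.12) of Jiang et al. (2023) gives $(h^2+1/\tau)^2$ as the asymptotic variance of $\sqrt p\,\hat\rho_g$ for LDSC. The fourth column is the best variance attainable from any summary (Theorem 5). For a small genetic correlation $r$, the best one-round variance exceeds the pooled variance by the factor $1+4vr^2+o(r^2)$.

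| $h^2$ | $\tau$ | LDSC | best summary | $4v$ |
|---|---|---|---|---|
| 0.5 | 0.1 | 110.25 | 105.19 | 0.09 |
| 0.5 | 0.5 | 6.25 | 5.20 | 0.26 |
| 0.5 | 1 | 2.25 | 1.71 | 0.26 |
| 0.8 | 0.5 | 7.84 | 4.95 | 0.57 |
| 0.8 | 1 | 3.24 | 1.72 | 0.36 |

Table 1: Asymptotic Variances at $\rho_g=0$, and the Coefficient of the Unavoidable Loss

## 2. Asymptotic theory

We first describe the statistics that turn out to be optimal. We then state the general bound and apply it to heritability and genetic covariance. All proofs are in the Supplementary Material.

### 2.1 Definitions and a key proposition

Put $Z_k=X_k/\sqrt p$, $A_k=Z_k'Z_k$, $Z=\mathrm{diag}(Z_k)$ and $\Sigma=\mathrm{diag}(\sigma_k^2I_{n_k})$. Given $X$, the stacked phenotype vector $y$ is $N(0,V)$, where
$$V=Z(\Gamma\otimes I_p)Z'+\Sigma .$$
For $e\in\mathbb R^d$, a dot denotes the derivative with respect to $\theta$ in the direction $e$.

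Let $\mathcal A$ be the set of real noncommutative polynomials in $A_1,\dots,A_K,R$, with coefficients not depending on $p$. Let $\mathcal A_k$ consist of those in $A_k$ and $R$ only, and $\mathcal B$ of those in $R$ only. An element $N\in\mathcal A_k$ is a *letter* with *label* $k$. It is *centered* if $\|\mathrm EN\|\to0$ in operator norm.

**Definition 2.** For $m\ge2$, $\mathcal W_m$ is the space of symmetric block matrices with blocks
$$W_{ij}=1_{\{i=j\}}c_iI+Z_iw_{ij}Z_j' .$$
Here $c_i$ is a constant, and $w_{ij}$ is a finite sum of products of $m$ letters, the first with label $i$ and the last with label $j$. Let $\mathcal W_\infty=\bigcup_m\mathcal W_m$.

The identity is a letter with any label, so these spaces increase with $m$, and $V,\dot V\in\mathcal W_2$. Write $\langle W,\tilde W\rangle=\lim p^{-1}\mathrm E\,\mathrm{tr}(W\tilde W)$. For $1\le T\le\infty$, define $J_T=J_T(\theta)$ by
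$$e'J_Te=\sup_{W\in\mathcal W_{2T}}\Big\{\langle W,\dot V\rangle-\tfrac12\langle W,VWV\rangle\Big\}. \tag{2.1}$$
Section S4 shows that the limits exist and that $J_T$ is a positive definite matrix. It depends on the genotypes only through the $\tau_k$ and the limiting spectrum of $R$. The Fisher information of the pooled data is $pJ_\infty+o(p)$.

The next result says that the quadratic forms omitted from (2.1) cannot be predicted from any summary.

**Proposition 1.** Fix $T\ge1$ and $\ell\ge2T-1$. Let $N_0,\dots,N_{\ell+1}$ be letters with labels $i=k_0,k_1,\dots,k_{\ell+1}=j$, adjacent labels being different. Suppose that $N_1,\dots,N_\ell$ are centered, and put
$$Q=\epsilon_i'Z_iN_0N_1\cdots N_{\ell+1}Z_j'\epsilon_j .$$
Then, for every $T$-round summary protocol and under any sequence $\theta_p\to\theta\in\Theta$, we have $\mathrm{Var}\{\mathrm E(Q\mid\Pi_T)\}=o(p)$.

### 2.2 The efficiency bound

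Let $J^\Pi(\theta)$ be the Fisher information matrix of the transcript.

**Theorem 1.** Assume (A1)–(A3) and fix $T$. For every $T$-round summary protocol, every $e\in\mathbb R^d$ and every $\theta_p\to\theta\in\Theta$,
$$\limsup_{p\to\infty}\ p^{-1}e'J^\Pi(\theta_p)e\le e'J_T(\theta)e .$$
If $\delta_p\to0$ and $\sqrt p\,\delta_p\to\infty$, then every estimator $\hat\psi$ of $b'\theta$ based on the transcript satisfies
$$\liminf_{p\to\infty}\ \sup_{|\vartheta-\theta|\le\delta_p}p\,\mathrm E_\vartheta(\hat\psi-b'\vartheta)^2\ge b'J_T(\theta)^{-1}b .$$

**Theorem 2.** Assume (A1)–(A3). Fix $T$, $\eta>0$ and a compact set $\Theta_0\subset\Theta$. There is a $T$-round protocol posting $O(p\log^2p)$ bits, and an estimator $\hat\theta$, such that under every $\theta_p\to\theta\in\Theta_0$,
$$\sqrt p(\hat\theta-\theta_p)\xrightarrow{d}N\{0,\Psi(\theta)\},\qquad \Psi(\theta)\preceq(1+\eta)J_T(\theta)^{-1}.$$
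The estimator remains $\sqrt p$-consistent if the normal law of the effects is replaced by any law with the same mean and covariance and with fourth moments $O(p^{-2})$.

The last statement covers Bernoulli–normal effects with a fixed proportion of causal SNPs. We next compare the bound with pooling.

**Theorem 3.** Assume (A1)–(A3) and fix $\theta$.

(i) There are $c<\infty$ and $q<1$ such that $0\preceq J_\infty-J_T\preceq cq^TI_d$ for all $T$. If $\Gamma$ is diagonal at $\theta$, then $J_1=J_\infty$.

(ii) Suppose that $K=2$, $\Gamma_{12}\neq0$, and the eigenvalues of $R$ are bounded away from zero. Then there are $c_0,q_0>0$ such that $J_\infty-J_T\succeq c_0q_0^TI_d$ for all $T$.

Under (ii), every nonzero linear function of $\theta$ is estimated less precisely than from the pooled data. As $\eta\to0$, order $\log(1/\eta)$ rounds are necessary and sufficient for relative efficiency $1-\eta$.

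### 2.3 Heritability

The variance ratio can be arbitrarily large when each cohort has fewer subjects than SNPs, but the two together have more.

**Theorem 4.** In the heritability model with independent SNPs, suppose that $\tau_1,\tau_2<1<\tau_1+\tau_2$. For each $T$ there is a constant $c_T$, not depending on $h^2$, such that
$$J_T\le \frac{c_T}{h^4},\qquad J_\infty\ge\frac{\tau_1+\tau_2-1}{2(1-h^2)^2}.$$
In particular, $J_T/J_\infty\to0$ as $h^2\to1$.

### 2.4 Genetic covariance

For independent SNPs, let $f_k$ and $v_k$ be the mean and variance of $h_k^2\lambda/(1-h_k^2+h_k^2\lambda)$, where $\lambda$ follows the limiting spectral distribution of $A_k$. By the Marchenko–Pastur equation and its derivative, $f_k$ is the smaller root of $h_k^2f^2-(1+h_k^2\tau_k)f+h_k^2\tau_k=0$, and $v_k=f_k^2(1-f_k)^2/(\tau_k-f_k^2)$.

**Theorem 5.** In the genetic covariance model with independent SNPs, fix $T$ and $h_1^2,h_2^2\in(0,1)$, and put $r=\rho_g/(h_1h_2)$. At $r=0$, the bound for $\rho_g$ is $(J_T^{-1})_{33}=h_1^2h_2^2/(f_1f_2)$. As $r\to0$,
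$$\frac{(J_T^{-1})_{33}}{(J_\infty^{-1})_{33}}=1+2T^2(v_1v_2)^{T-1}\Big(\frac{f_1v_2}{f_2}+\frac{f_2v_1}{f_1}\Big)r^{4T-2}+o(r^{4T-2}).$$

## 3. Discussion

The gap between LDSC and pooled analysis has two parts. One can be removed by publishing better summaries, obtained by applying polynomials in $A_k$ and $R$ to the marginal statistics $Z_k'y_k$. The other, $J_\infty-J_1$, can be reduced only by further rounds or by disclosing order $p^2$ bits. For independent SNPs and weakly correlated traits, a second round reduces it from order $r^2$ to order $r^6$.

The results have several restrictions. The lower bound is proved for normal effects, so it is a minimax bound for any larger family, but we do not claim that it is sharp for sparse effects. We do not treat overlapping samples, or $K$ and $T$ growing with $p$. The protocol of Theorem 2 uses the population LD matrix, and the cost of estimating that matrix is not included.

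## Supplementary Material

### S1. Random matrix estimates

Below, $c$ denotes a constant not depending on $p$. By (A1), $\|R\|\le2C+1$. Grouping SNPs by residue modulo $C+1$ writes a linear form in the entries of $X_k$ as $C+1$ sums of independent bounded variables. Such forms are therefore sub-Gaussian. Hence $\mathrm E(a'x)^4\le c|a|^4$ and, by a net argument, $\max_k\|Z_k\|\le c$ outside an event of probability $e^{-p}$. Since $\|Z_k\|\le c\sqrt p$ always, that event is negligible in all expectations below. We thus treat each element of $\mathcal A$ as bounded in operator norm.

By $C$-dependence, $\mathrm{Cov}(x_ix_j,x_kx_l)=0$ unless $(k,l)$ or $(l,k)$ is within $3C$ of $(i,j)$ in both coordinates. It follows that $\mathrm{Var}(x'Bx)\le c\|B\|_F^2$ for nonrandom $B$.

**Lemma 1.** (a) For $w\in\mathcal A$ and nonrandom vectors $a,b$, $\mathrm{Var}(a'wb)\le c|a|^2|b|^2/p$ and $\mathrm{Var}(\mathrm{tr}\,w)=O(1)$.

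(b) Every $N\in\mathcal A_k$ is a centered letter plus an element of $\mathcal B$, determined by $N$, $\tau_k$ and the limiting spectrum of $R$. In particular, $A_k-\tau_kR$ and $(A_k-\tau_kR)^2-\tau_kR$ are centered.

*Proof.* Single out a row $x$ of $X_k$ and write $A_k=A_k^-+xx'/p$. Expanding gives a finite sum
$$w=w^-+\sum \chi\,B_1xx'B_2/p. \tag{S.1}$$
Here $\chi$ is a possibly empty product of factors $x'Bx/p$, and $w^-,B,B_1,B_2$ are polynomials computed without that row. The factors $x'Bx/p$ are bounded and have conditional variance $O(1/p)$. Given the other rows, $a'wb$ therefore has variance $O(|a|^2|b|^2/p^2)$, and $\mathrm{tr}\,w$ has variance $O(1/p)$. The Efron–Stein inequality gives (a).

For (b), use induction on the degree in $A_k$. It suffices to take $N=A_kw$, for which $\mathrm EN=(n_k/p)\mathrm E(xx'w)$. By (S.1), $xx'w$ is a sum of terms $\chi\,xx'B$ in which all the polynomials have lower degree. Each factor $x'Bx/p$ is close in $L^2$ to $\mathrm{tr}(RB)/p$. By (a) and the induction hypothesis, $\chi$ then converges in $L^2$ to a constant $\chi_0$. The fourth-moment bound gives
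$$\|\mathrm E\{(\chi-\chi_0)xx'B\}\|\le c\{\mathrm E(\chi-\chi_0)^2\}^{1/2}\to0 .$$
Since $\mathrm E(xx'B)=R\,\mathrm EB$, the induction closes. In degree two it gives $\mathrm EA_k^2=\tau_k^2R^2+\tau_kR+o(1)$. ∎

The next lemma uses the transportation method of Marton (1986) and Bobkov and Götze (1999). For the martingale step under finite-range dependence, see also Zhang et al. (2019).

**Lemma 2.** Suppose that $\mathrm{MI}(X_k;G)=o(p^2)$. From $X_k$, $G$ and independent randomness, one can construct a copy $\tilde X_k$ of $X_k$ that is independent of $G$ and satisfies $\mathrm E\|N-\tilde N\|_F^2=o(p)$ for each $N\in\mathcal A_k$. Here $\tilde N$ is computed from $\tilde X_k$.

*Proof.* List the entries of $X_k$ row by row. Those beyond position $i+C$ are independent of the first $i$. Hence the conditional laws given two initial strings of length $i$ that differ only at position $i$ can be coupled to agree outside positions $i,\dots,i+C$.

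A function that is 1-Lipschitz in Hamming distance thus has Doob martingale increments bounded by $C+1$. It is sub-Gaussian with variance proxy $n_kp(C+1)^2$. The entropy inequality and Kantorovich duality now show that any law $\nu$ can be coupled with the law $\mu$ of $X_k$ at expected Hamming distance at most
$$(C+1)\{2n_kp\,\mathrm{KL}(\nu\|\mu)\}^{1/2}.$$
Apply this to the law of $X_k$ given $G$. By Jensen's inequality, the expected distance is $o(p^2)$, so $\mathrm E\|Z_k-\tilde Z_k\|_F^2=o(p)$. Telescoping each monomial finishes the proof. ∎

### S2. Passing a vector between cohorts

In Sections S2 and S3, we add $\beta$ to the public seed. This can only increase the variance in Proposition 1. It raises the disclosure by at most
$$\mathrm{MI}(\beta;X,y)=\tfrac12\mathrm E\log\det(\Sigma^{-1}V)=O(p).$$
Cohort $k$ now holds $D_k=(X_k,\epsilon_k,\xi_k)$, and $\Pi_0,D_1,\dots,D_K$ are independent. In these two sections, a protocol is any scheme of this form with disclosure $o(p^2)$.

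We also add a silent cohort $0$, holding an independent vector $g\sim N(0,I_p)$. Write $D_{-k}$ for the data of all cohorts except $k$, and put $\Pi_t=\Pi_T$ for $t>T$. We use two standard facts.

**(P1)** Given $\Pi_t$, the $D_k$ are independent, and the conditional law of $D_k$ depends only on $(\Pi_{t-1},M_{kt})$. This follows by induction, since each round conditions separately on a function of each $D_k$.

**(P2)** Suppose that a cohort appends to a message an array $H$ that it can compute, plus fresh independent $N(0,\kappa^2)$ noise in each entry. Then the disclosure increases by at most $\mathrm E\|H\|_F^2/(2\kappa^2)$, by the capacity bound for a Gaussian channel. The noise is counted as part of the private seed.

**Lemma 3.** Consider either of the following starting vectors:

(a) $u_0=N_0Z_i'\epsilon_i$ with $N_0\in\mathcal A_i$, where we put $k_0=i$ and $s=0$;

(b) $u_0=g$, where we put $k_0=0$ and $s=T$.

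Let $u_m=N_m\cdots N_1u_0$, where $N_a$ is centered with label $k_a\ne k_{a-1}$ for $a\ge1$. Let $v$ be a function of $\Pi_{s+m}$, $D_{-k_m}$ and independent randomness, with $\mathrm E|v|^2=O(p)$. Then $\mathrm E|v'u_m|=o(p)$.

*Proof.* Put $z_0=u_0$. In round $s+a+1$, let cohort $k_a$ also post $z_a^+=z_a+p^{-1/4}g_a$, with $g_a$ fresh standard normal, and define $z_{a+1}=N_{a+1}z_a^+$. Then $\mathrm E|z_a-u_a|^2=o(p)$. By (P2), the disclosure rises by $O(p^{3/2})$.

Let $\mathcal P_a$ be the enlarged transcript after round $s+a$, so that $z_a$ is a function of $(D_{k_a},\mathcal P_a)$. We claim that
$$\mathrm E|Bz_a|^2=o(p) \tag{S.2}$$
whenever $\|B\|\le c$, $\mathrm E\|B\|_F^2=o(p)$, and $B$ is conditionally independent of $z_a$ given $\mathcal P_a$. On replacing $B$ by $\{\mathrm E(B'B\mid\mathcal P_a)\}^{1/2}$, it suffices to treat $\mathcal P_a$-measurable $B$.

For $a=0$, the claim holds because $z_0$ is centered normal with bounded covariance, given $X$ and $\mathcal P_0$.

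Assume the claim for $a$, and put $k=k_{a+1}$ and $N=N_{a+1}$. Apply Lemma 2, with $G$ consisting of $\mathcal P_a$ and the next message of cohort $k$. Since $k\neq k_a$, (P1) shows that $N-\tilde N$ is conditionally independent of $z_a$ given $\mathcal P_a$. Hence $\mathrm E|(N-\tilde N)z_a^+|^2=o(p)$.

Given $\mathcal P_a$, the other messages of that round are independent of $(\tilde X_k,G)$. Thus $\tilde X_k$ is independent of $\mathcal P_{a+1}$. For $\mathcal P_{a+1}$-measurable $B$, Lemma 1(a), applied to each row of $B$, gives
$$\mathrm E\big(|B\tilde Nz_a^+|^2\mid\mathcal P_{a+1}\big)\le c\big(\|\mathrm EN\|^2+\|B\|_F^2/p\big)|z_a^+|^2 .$$
The factor in parentheses is bounded and tends to zero in mean, and $\mathrm E|z_a^+|^4=O(p^2)$. This proves (S.2) for $a+1$.

Finally, take $a=m$, let $B$ have the single nonzero row $v'/|v|$, and apply the Cauchy–Schwarz inequality. ∎

A *reduced word* is a nonempty product of centered letters in which adjacent labels differ. Let $w$ be one whose first label is $k$, and put $\bar w=\mathrm E(w\mid\Pi_T,D_{-k})$. Case (b), with $v=g$ and with $v=\bar wg$, gives
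$$\mathrm E\,\mathrm{tr}\,w=o(p),\qquad \mathrm E\|\bar w\|_F^2=o(p). \tag{S.3}$$
Case (a), with $v$ equal to the conditional mean, gives
$$\mathrm E\,|\mathrm E(u_m\mid\Pi_t,D_{-k_m})|^2=o(p),\qquad t\le m. \tag{S.4}$$

### S3. Proof of Proposition 1

Write $Q=H_0H_1\cdots H_{\ell+1}$, where
$$H_0=\epsilon_i'Z_iN_0,\qquad H_a=N_a\quad(1\le a\le\ell),\qquad H_{\ell+1}=N_{\ell+1}Z_j'\epsilon_j .$$
Cohort $k_a$ can compute $H_a$ before the first round, and $\mathrm E\|H_a\|_F^2=O(p)$. Conditioning on $X$ and using Lemma 1(a) gives $\mathrm{Var}\,Q=O(p)$.

*Step 1: one round.* Let $T=1$, $k=k_1$ and $F=\mathrm E(Q\mid\Pi_1,D_{-k})$. It suffices to show that $\mathrm{Var}\,F=o(p)$. By (P1), $F$ is obtained by integrating $D_k$ against its law given $(\Pi_0,M_{k1})$. Since $k\ne i$, this law does not involve $\epsilon_i$.

If $i\neq j$, then $F=\epsilon_i'Z_iN_0\bar u$, where $\bar u$ is the conditional mean of $H_1\cdots H_{\ell+1}$. The pair $(X_i,\bar u)$ is independent of $\epsilon_i$, so (S.4) gives $\mathrm EF^2=o(p)$.

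If $i=j$, then $F=\epsilon_i'Z_iN_0\bar wN_{\ell+1}Z_i'\epsilon_i$ with $w=N_1\cdots N_\ell$. The matrix of this form is independent of $\epsilon_i$. Given that matrix, $F$ has expected variance $o(p)$ by (S.3). Its conditional mean is a conditional expectation of $\sigma_i^2\mathrm{tr}(A_iN_0wN_{\ell+1})$, which has variance $O(1)$ by Lemma 1(a).

*Step 2: replacing factors by noisy copies.* Consider a $t$-round protocol and a set $\mathcal S$ of cohorts. Call position $a$ *known* if $k_a\in\mathcal S$, and *hidden* otherwise.

Deleting the factors at a nonempty set $\Lambda$ of known positions cuts the product into segments. There is a left segment unless $0\in\Lambda$, and a right segment unless $\ell+1\in\Lambda$. These are vectors. Between consecutive members of $\Lambda$ there is an interior segment, which is a matrix (the identity if the segment is empty).

Suppose that, for every such $\Lambda$, some hidden position $a$ satisfies one of the following:

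1. It lies in an interior segment.
2. It lies in the left segment, and $a\ge t$.
3. It lies in the right segment, and $\ell+1-a\ge t$.

Let $\nu$ be the law, given $\Pi_t$, of the data of the cohorts outside $\mathcal S$. By (P1),
$$F=\mathrm E(Q\mid\Pi_t,D_{\mathcal S})=\int H_0\cdots H_{\ell+1}\,d\nu .$$
At each known position put $Y_a=H_a+\kappa G_a$. The $G_a$ are fresh independent centered Gaussian arrays, with independent entries of variance $1/p$ for matrices and $1$ for the two end vectors. Let $\hat F$ be the same integral with each known $H_a$ replaced by $Y_a$. It is a function of $\nu$ and $Y=(Y_a)$ alone. We claim that $\kappa=\kappa_p\to\infty$ can be chosen so that
$$\mathrm E(\hat F-F)^2=o(p). \tag{S.5}$$
By (P2), posting $Y$ then adds only $O(p^2/\kappa^2)=o(p^2)$ to the disclosure.

By multilinearity, $\hat F-F=\sum_{\Lambda\ne\emptyset}\kappa^{|\Lambda|}F_\Lambda$, where $F_\Lambda$ has $G_a$ in place of $H_a$ for $a\in\Lambda$. The $F_\Lambda$ do not depend on $\kappa$, so it suffices to prove $\mathrm EF_\Lambda^2=o(p)$.

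Draw a second copy of the data outside $\mathcal S$ from $\nu$, using independent randomness. For a segment $\zeta$, let $\tilde\zeta$ be its value computed from this copy and the original $D_{\mathcal S}$. The number of segments exceeds the number of deleted matrix factors by one. Averaging over the $G_a$ therefore gives
$$\mathrm EF_\Lambda^2=p\,\mathrm E\prod_{\zeta}\frac{\langle\zeta,\tilde\zeta\rangle_F}{p}.$$
Every factor has bounded moments of all orders. It remains to show that one of them tends to zero in $L^1$.

In case 2, take the last hidden position $a$ of the left segment, so that $a\ge t$. The transposed segment is $Bu_a$, where $u_a=N_a'\cdots N_0'Z_i'\epsilon_i$ and $B$ is a product of transposed known letters. The inner product is then $v'u_a$, where $v$ is a function of $\Pi_t$, $D_{\mathcal S}$ and independent randomness. Since $k_a\notin\mathcal S$, Lemma 3(a) applies. Case 3 is symmetric.

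In case 1, write the segment as $Bw$, where $w$ starts at its first hidden position. Then $\langle\zeta,\tilde\zeta\rangle_F=\mathrm E_g\{(B'\tilde\zeta g)'wg\}$, and Lemma 3(b) applies. This proves (S.5).

If $\hat F$ is measurable with respect to a $\sigma$-field $\mathcal G$, then
$$\mathrm E\{Q-\mathrm E(Q\mid\mathcal G)\}^2\le\mathrm E(Q-\hat F)^2\le\mathrm E(Q-F)^2+o(p).$$
Equivalently,
$$\mathrm{Var}\,F\le\mathrm{Var}\,\mathrm E(Q\mid\mathcal G)+o(p). \tag{S.6}$$

*Step 3: removing a round.* Let $T\ge2$ and $k=k_T$. Apply Step 2 with $t=T$ and with $\mathcal S$ containing every cohort except $k$. Position $T$ is hidden and $\ell+1-T\ge T$, so the hypothesis holds whichever segment contains it. By (P1), $\nu$ is a function of $(\Pi_{T-1},D_k)$.

Let $\Pi^*$ be the transcript of the first $T-1$ rounds, with $Y$ also posted in round one. By (S.6),
$$\mathrm{Var}\,\mathrm E(Q\mid\Pi_T)\le\mathrm{Var}\,\mathrm E(Q\mid\Pi_T,D_{-k})\le\mathrm{Var}\,\mathrm E(Q\mid\Pi^*,D_k)+o(p).$$

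Now apply Step 2 to $\Pi^*$, with $t=T-1$ and $\mathcal S=\{k\}$. Positions with label $k$ are never adjacent, so case 1 holds if $|\Lambda|\ge2$. If $\Lambda=\{a\}$, the neighbors of $a$ are hidden. Since $(a-1)+(\ell-a)\ge2(T-1)$, case 2 or case 3 holds.

With $Y^*$ denoting the new noisy copies, (S.6) gives
$$\mathrm{Var}\,\mathrm E(Q\mid\Pi^*,D_k)\le\mathrm{Var}\,\mathrm E(Q\mid\Pi^*,Y^*)+o(p).$$
The pair $(\Pi^*,Y^*)$ is the transcript of a $(T-1)$-round protocol with disclosure $o(p^2)$. Induction on $T$ completes the proof. ∎

### S4. Proofs of Theorems 1 and 2

*Two Hilbert spaces.* The following construction is the usual one for freeness with amalgamation (Mingo and Speicher (2017)). In a product of letters, merge neighbors with equal labels, split each letter by Lemma 1(b), and absorb factors from $\mathcal B$ into their neighbors. By induction, the product is an element of $\mathcal B$ plus reduced words whose label strings are subsequences of the original string.

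By (S.3), $\varphi(w)=\lim p^{-1}\mathrm E\,\mathrm{tr}\,w$ therefore exists on $\mathcal A$, and depends only on the $\tau_k$ and the limiting spectrum of $R$. The same holds for $\langle\cdot,\cdot\rangle$.

Let $\mathcal H$ be the completion of $\mathcal A$ under $\varphi(w'\tilde w)$, and $\overline{\mathcal W}_\infty$ the completion of $\mathcal W_\infty$ under $\langle\cdot,\cdot\rangle$, with null elements identified with zero. We write $\|\cdot\|_2$ for both norms. Let $\mathcal H_\gamma$ be the closed span of the reduced words with label string $\gamma$, and $\mathcal H_\emptyset$ the closure of $\mathcal B$. Then
$$\mathcal H=\bigoplus_\gamma\mathcal H_\gamma .$$
To check orthogonality, take words $w,\tilde w$ with different strings. If their first labels differ, or one string is empty, then $w'\tilde w$ is reduced and (S.3) applies. Otherwise, split the middle letter $N_1'\tilde N_1$ by Lemma 1(b) and use induction on the length.

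Let $\mathcal N_T$ consist of the symmetric matrices whose blocks are sums of terms $Z_iN_0\cdots N_{\ell+1}Z_j'$ as in Proposition 1. Centering interior letters shows that $\mathcal W_\infty=\mathcal W_{2T}+\mathcal N_T$.

These two spaces are orthogonal. Indeed, the inner product of such a term with the $(i,j)$ block of $W\in\mathcal W_{2T}$ is $\varphi(\tilde w'N_1\cdots N_\ell)$, where $\tilde w$ is a sum of products of $2T$ letters with first label $i$ and last label $j$. A subsequence of those labels that neither begins with $i$ nor ends with $j$ has length at most $2T-2<\ell$. The inner product is thus zero.

The map $\mathcal V:W\mapsto VWV$ extends to a bounded self-adjoint operator on $\overline{\mathcal W}_\infty$, with $\mathcal V\succeq\min_k\sigma_k^4$. Hence (2.1) has a unique maximizer $W_T\in\overline{\mathcal W}_{2T}$, which is linear in $e$. It satisfies
$$\dot V-\mathcal VW_T\in\overline{\mathcal N}_T,\qquad e'J_Te=\tfrac12\langle W_T,\mathcal VW_T\rangle, \tag{S.7}$$
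where $\mathcal N_\infty=\{0\}$. Lemma 1(b) gives
$$\|\dot V\|_2^2=\varphi(R^2)\sum_{i,j}\tau_i\tau_j\dot\Gamma_{ij}^2+\sum_i\tau_i(\dot\Gamma_{ii}+\dot s_i)^2,\qquad s_i=\sigma_i^2 .$$
This is positive for $e\ne0$. Taking $W$ to be a small multiple of $\dot V$ shows that $J_T\succ0$.

*Proof of Theorem 1.* For a symmetric matrix $\Omega$ depending on $X$, put
$$S(\Omega)=\tfrac12\{y'V^{-1}\Omega V^{-1}y-\mathrm{tr}(V^{-1}\Omega)\},$$
with $V$ evaluated at $\theta_p$. Then $\mathrm ES(\Omega)^2\le c\,\mathrm E\|\Omega\|_F^2$. The pooled score is $S(\dot V)$, and the score of the transcript is $\mathrm E\{S(\dot V)\mid\Pi_T\}$.

Given $(X,y)$, the error vector $\epsilon$ has mean $\Sigma V^{-1}y$ and covariance $\Sigma-\Sigma V^{-1}\Sigma$. Therefore
$$S(\Omega)=\tfrac12\mathrm E\{\epsilon'\Sigma^{-1}\Omega\Sigma^{-1}\epsilon-\mathrm{tr}(\Sigma^{-1}\Omega)\mid X,y\}.$$
For $\Omega\in\mathcal N_T$, Proposition 1 and Lemma 1(a) now give $\mathrm{Var}\,\mathrm E\{S(\Omega)\mid\Pi_T\}=o(p)$.

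Fix $\eta>0$. By (S.7), there are $W\in\mathcal W_{2T}$ and $\Omega\in\mathcal N_T$ with $\|W-W_T\|_2<\eta$ and $\|\dot V-\mathcal VW-\Omega\|_2<\eta$. Write
$$S(\dot V)=S(VWV)+S(\Omega)+S(\dot V-VWV-\Omega).$$
The first term has variance $p\langle W,\mathcal VW\rangle/2+o(p)$. The conditional mean of the second is negligible. The third has variance at most $c\eta^2p+o(p)$. Condition on $\Pi_T$, let $p\to\infty$, and then let $\eta\to0$. This proves the first assertion. The same decomposition, with $T=\infty$ and no conditioning, identifies the pooled information as $pJ_\infty+o(p)$.

Finally, rescale a smooth, compactly supported prior with finite information to the ball of radius $\delta_p$. The van Trees inequality (Gill and Levit (1995)) bounds its Bayes risk below by
$$\frac{(b'e)^2}{\sup_{|\vartheta-\theta|\le\delta_p}e'J^\Pi(\vartheta)e+O(\delta_p^{-2})}.$$
Take $e=J_T^{-1}b$. ∎

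*Proof of Theorem 2.* Let $V_a=\partial V/\partial\theta_a$. Take a finite-dimensional subspace $\mathcal E\subset\mathcal W_{2T}$ containing $V_1,\dots,V_d$, with a basis $E_1,\dots,E_m$ that is linearly independent in $\overline{\mathcal W}_\infty$. Define $W^a(\theta)\in\mathcal E$ by
$$\langle E_l,\mathcal VW^a\rangle=\langle E_l,V_a\rangle,\qquad l\le m,$$
and put $J_{\mathcal E}=\frac12[\langle W^a,V_b\rangle]_{a,b}$. As $\mathcal E$ increases to $\mathcal W_{2T}$, $J_{\mathcal E}$ increases to $J_T$. Both are continuous in $\theta$, because $\mathcal V$ is. By Dini's theorem, we can fix $\mathcal E$ so that $J_{\mathcal E}^{-1}\preceq(1+\eta)J_T^{-1}$ on $\Theta_0$.

Each $y'E_ly$ is a linear combination of the $|y_i|^2$ and of terms $y_i'Z_iN_1\cdots N_{2T}Z_j'y_j$. For such a term, cohort $i$ posts $N_1'Z_i'y_i$ in round one. In round $t\le T$, the owner of $N_t$ multiplies the previous vector by $N_t'$ and posts the result. The same is done from the right, and the analyst takes the inner product of the two final vectors.

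We also need
$$\mathrm{tr}(E_lV)=\sum_{i,j}\Gamma_{ij}\mathrm{tr}\{Z_i'(E_l)_{ij}Z_j\}+\sum_i\sigma_i^2\,\mathrm{tr}(E_l)_{ii}.$$
We estimate these traces by randomization, as in Hutchinson (1989) and Wu and Sankararaman (2018). Run the same scheme in parallel with $y_i$ replaced by $Z_ig$, for a public standard normal $g$, and again with $y_i$ replaced by a standard normal vector. This gives conditionally unbiased estimates with variance $O(p)$. Averaging $\lceil\log p\rceil$ runs makes the errors $o_P(\sqrt p)$.

Truncate all posted coordinates at $\pm p^2$ and round them to multiples of $p^{-2}$. This adds an error $o_P(1)$, and the total size is $O(p\log^2p)$ bits.

The analyst solves $y'V_ay=\mathrm{tr}(V_aV_\theta)$, $a\le d$, for a pilot estimate $\tilde\theta$. The estimator $\hat\theta$ then solves
$$y'W^a(\tilde\theta)y=\mathrm{tr}\{W^a(\tilde\theta)V_\theta\},\qquad a\le d .$$
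Both systems are linear in $\theta$. Their coefficient matrices, divided by $p$, converge in probability to the invertible matrices $[\langle V_a,V_b\rangle]$ and $2J_{\mathcal E}$.

Given $X$, a linear combination of the $y'E_ly-\mathrm{tr}(E_lV)$ is a sum of independent centered $\chi_1^2$ variables with bounded weights. By Lyapunov's theorem and Lemma 1(a), these variables divided by $\sqrt p$ are jointly asymptotically normal, with covariances $2\langle E_l,\mathcal VE_{l'}\rangle$. Thus $\tilde\theta$ is consistent, and Slutsky's theorem gives
$$\Psi=(2J_{\mathcal E})^{-1}(4J_{\mathcal E})(2J_{\mathcal E})^{-1}=J_{\mathcal E}^{-1}.$$
For the nonnormal effects in the theorem, the same variables are still conditionally centered with variance $O(p)$. This gives $\sqrt p$-consistency. ∎

### S5. Proof of Theorem 3

With $W_\infty=\mathcal V^{-1}\dot V$, completing the square in (2.1) gives
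$$e'(J_\infty-J_T)e=\tfrac12\inf_{W\in\mathcal W_{2T}}\langle W_\infty-W,\mathcal V(W_\infty-W)\rangle . \tag{S.8}$$

*(i)* The operator $\mathcal V$ maps $\mathcal W_m$ into $\mathcal W_{m+2}$. If its spectrum lies in $[a,b]\subset(0,\infty)$, then $b^{-1}\sum_{m<T}(1-\mathcal V/b)^m\dot V$ belongs to $\mathcal W_{2T}$. It is within $(1-a/b)^T\|W_\infty\|_2$ of $W_\infty$, which gives the upper bound. If $\Gamma$ is diagonal, then $\mathcal V$ preserves $\mathcal W_2$, so $W_\infty\in\overline{\mathcal W}_2$.

*(ii)* Regard $U=Z'W_\infty Z$ as a symmetric $2\times2$ matrix over $\mathcal H$. Let $U^\gamma$ be its component in $\mathcal H_\gamma$, and put $t_m=\sum_{|\gamma|\ge m}\|U^\gamma\|_2^2$. For $W\in\mathcal W_{2T}$, the matrix $Z'WZ$ has no component of length greater than $2T$. Hence (S.8) is at least a positive constant times $t_{2T+1}$. It suffices to prove, with $c$ independent of $m$ and $e$, that
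$$|e|^2\le c\,t_0,\qquad t_m\le c\,t_{m+1}\quad(m\ge0). \tag{S.9}$$

Put $B_i=A_i/\sigma_i^2$. Multiply $VW_\infty V=\dot V$ by $Z'\Sigma^{-1}$ on the left and by its transpose on the right. This gives
$$U_{ij}+B_i(\Gamma U)_{ij}+(U\Gamma)_{ij}B_j+B_i(\Gamma U\Gamma)_{ij}B_j=\dot\Gamma_{ij}B_iB_j+1_{\{i=j\}}\frac{\dot s_i}{s_i}B_i . \tag{S.10}$$

The first inequality in (S.9) follows if the right side is nonzero for some $(i,j)$ whenever $e\ne0$. Now $A_1A_2\neq0$, since $\varphi(A_1A_2)>0$. Also, $A_i$ and $A_i^2$ are linearly independent in $\mathcal H$. Indeed, $A_i^2=\lambda A_i$ would imply $\tau_i^2R^2+\tau_iR=\lambda\tau_iR$. Since $R$ is bounded below and $\varphi(R)=1$, this forces $R=I$ in $\mathcal H$ and $\lambda=1+\tau_i$. Then $\varphi(A_i^3)=\tau_i(1+\tau_i)^2$, whereas the Marchenko–Pastur moment is $\tau_i(1+3\tau_i+\tau_i^2)$.

For the second inequality, write $B_i=\mathring B_i+\bar B_i$, where $\bar B_i=\tau_iR/\sigma_i^2$. If $\gamma$ does not begin with $i$ and $\xi\in\mathcal H_\gamma$, then $\mathring B_i\xi\in\mathcal H_{i\gamma}$. Lemma 1(b) and orthogonality give
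$$\|\mathring B_i\xi\|_2^2=\tau_i\sigma_i^{-4}\varphi(\xi'R\xi)\ge\|\xi\|_2^2/c. \tag{S.11}$$
The same holds for multiplication on the right.

For nonempty $\gamma$, choose $i$ different from its first label and $j$ different from its last. For $\gamma=\emptyset$, choose $(i,j)=(1,2)$. The space
$$\mathcal K=\mathcal H_\gamma\oplus\mathcal H_{i\gamma}\oplus\mathcal H_{\gamma j}\oplus\mathcal H_{i\gamma j}$$
is invariant under left multiplication by $B_i$ and right multiplication by $B_j$. These operators are self-adjoint, so they commute with the projection onto $\mathcal K$.

Project (S.10) onto $\mathcal K$, and move the terms involving $U^{i\gamma}$, $U^{\gamma j}$ and $U^{i\gamma j}$ to the right. The original right side contributes only when $\gamma=\emptyset$. We obtain
$$\|\xi_0+B_i\xi_1+\xi_2B_j+B_i\xi_3B_j\|_2^2\le c\,t_{|\gamma|+1},$$
where
$$\xi_0=U^\gamma_{ij},\quad \xi_1=(\Gamma U^\gamma)_{ij},\quad \xi_2=(U^\gamma\Gamma)_{ij},\quad \xi_3=(\Gamma U^\gamma\Gamma)_{ij}-1_{\{\gamma=\emptyset\}}\dot\Gamma_{12}I .$$
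The four orthogonal components of the sum on the left are
$$\mathring B_i\xi_3\mathring B_j,\quad \mathring B_i(\xi_1+\xi_3\bar B_j),\quad(\xi_2+\bar B_i\xi_3)\mathring B_j,\quad \xi_0+\bar B_i\xi_1+\xi_2\bar B_j+\bar B_i\xi_3\bar B_j .$$
Taking them in this order and using (S.11), we get $\|\xi_a\|_2^2\le c\,t_{|\gamma|+1}$ for all four values of $a$.

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb R^2$. For nonempty $\gamma$, the $\xi_a$ are the entries of $[\mathbf e_i,\Gamma\mathbf e_i]'U^\gamma[\mathbf e_j,\Gamma\mathbf e_j]$. Both outer matrices are invertible, because $\Gamma_{12}\ne0$. For $\gamma=\emptyset$, the elements $\xi_0,\xi_1,\xi_2$ determine $U_{12}^\emptyset=U_{21}^\emptyset$, $U_{22}^\emptyset$ and $U_{11}^\emptyset$ in turn, for the same reason.

Thus $\|U^\gamma\|_2^2\le c\,t_{|\gamma|+1}$. There are at most two strings of each length, so (S.9) follows. ∎

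### S6. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Here $V=h^2XX'/p+(1-h^2)I$ and $\dot V=XX'/p-I$. The null space of $X'$ has dimension at least $n_1+n_2-p$. Its contribution to $\frac12\mathrm{tr}\{(V^{-1}\dot V)^2\}$ gives the bound on $J_\infty$.

Now let $W\in\mathcal W_{2T}$, $U=Z'WZ$ and $U_+=\sum_{i,j}U_{ij}$. Since $V\succeq h^2XX'/p$, we have $\langle W,\mathcal VW\rangle\ge h^4\|U_+\|_2^2$. By (2.1), it suffices to prove $\|W\|_2\le c\|U_+\|_2$, with $c$ depending only on $T,\tau_1,\tau_2$. The limiting spectrum of $Z_iZ_i'$ is bounded below by $(1-\sqrt{\tau_i})^2>0$. Hence $\|W\|_2\le c\|U\|_2$, and it remains to bound $\|U\|_2$.

Let $P_i$ be the spectral projection onto $(0,\infty)$ of left multiplication by $A_i$ on $\mathcal H$. Suppose that $\xi=P_i\xi$, and let $\xi^\circ$ be its component on the strings not beginning with $i$. Since $A_i^m-\varphi(A_i^m)I$ is centered,
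$$\langle\xi^\circ,A_i^m\xi^\circ\rangle=\varphi(A_i^m)\|\xi^\circ\|_2^2\qquad(m\ge0).$$
The limiting spectrum of $A_i$ has mass $\tau_i$ on $(0,\infty)$, so $\|P_i\xi^\circ\|_2^2=\tau_i\|\xi^\circ\|_2^2$. Therefore
$$\|\xi^\circ\|_2^2=\langle P_i\xi^\circ,\xi\rangle\le\sqrt{\tau_i}\,\|\xi^\circ\|_2\|\xi\|_2 .$$
So at least the fraction $1-\tau_i$ of $\|\xi\|_2^2$ lies on strings beginning with $i$. The same holds on the right.

Fix $(i,j)$. The strings split into classes $\{\gamma,i\gamma,\gamma j,i\gamma j\}$, where $\gamma$ neither begins with $i$ nor ends with $j$. When $i=j$, the class of the empty string is $\{\emptyset,i\}$. The element $U_{ij}$ is fixed by the left projection for $A_i$ and the right projection for $A_j$. By the invariance used in Section S5, so is its component on each class.

Apply the preceding bound on the left. For a class with four members, apply it again on the right, within the invariant space $\mathcal H_{i\gamma}\oplus\mathcal H_{i\gamma j}$. It follows that every component of $U_{ij}$ is bounded by a constant times its component on the longest string of the same class. That string is the only one in the class that begins with $i$ and ends with $j$.

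For a given string, at most one of the four blocks is therefore not controlled by components on longer strings. That block is controlled by $U_+$ and the other three. With $t_m$ defined as in Section S5,
$$t_m\le c(\|U_+\|_2^2+t_{m+1}).$$
Since $t_{2T+1}=0$, we conclude that $t_0\le c\|U_+\|_2^2$. ∎

*Proof of Theorem 5.* Let $V_0$ be the block-diagonal part of $V$, which does not depend on $r$. By polynomial approximation, $W\mapsto V_0^{1/2}WV_0^{1/2}$ is a bounded bijection of each $\overline{\mathcal W}_m$.

We have $V_0^{-1/2}VV_0^{-1/2}=I+rM$, where $M$ has zero diagonal blocks, $M_{12}=G_1G_2'$ and $G_k=h_kV_{kk}^{-1/2}Z_k$. The matrix $F_k=G_k'G_k$ has limiting spectral mean $f_k$ and variance $v_k$. In these coordinates, $W_\infty$ becomes
$$(I+rM)^{-1}\Big(L+\frac{e_3}{h_1h_2}M\Big)(I+rM)^{-1},$$
where $L$ is block diagonal and linear in $(e_1,e_2)$. The squared norm in (S.8) becomes $\{1+O(r)\}\|\cdot\|_2^2$.

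Expand in powers of $r$. Terms with at most $2T-1$ factors $M$ belong to $\overline{\mathcal W}_{2T}$. The remainder is
$$-\frac{2Te_3}{h_1h_2}\,r^{2T-1}M^{2T}+O(|e|r^{2T}).$$
The first diagonal block of $M^{2T}$ is $G_1F_2F_1\cdots F_2G_1'$, with $T$ factors $F_2$ and $T-1$ factors $F_1$. Its component in $\overline{\mathcal N}_T$ is obtained by replacing each $F_k$ with $F_k-f_kI$. By orthogonality of reduced words, this component has squared norm $f_1^2v_2^Tv_1^{T-1}$. The second block is symmetric. Therefore
$$e'(J_\infty-J_T)e=\frac{2T^2e_3^2}{h_1^2h_2^2}(v_1v_2)^{T-1}(f_1^2v_2+f_2^2v_1)\,r^{4T-2}+O(|e|^2|r|^{4T-1}).$$
At $r=0$, the matrix $J_T=J_\infty$ is diagonal, with third entry $\|M\|_2^2/(2h_1^2h_2^2)=f_1f_2/(h_1^2h_2^2)$. The result follows from continuity in $r$ and the identity $J_T^{-1}-J_\infty^{-1}=J_T^{-1}(J_\infty-J_T)J_\infty^{-1}$. ∎
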